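\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\proof}{\noindent\textbf{Proof:\;\;}}
\newcommand{\qed}{\hfill $\blacksquare$\par\medskip}

\begin{document}

\title{Large distortion dimension reduction using convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Gamma$ be an $m\times n$ random matrix whose rows are independent, subgaussian and have bounded marginal densities. Dmitriyuk and Gordon proved that if $D$ is large and $m\geq5\big(k+\frac{\ln p}{\ln D}\big)$, then with probability at least $1-2D^{-\frac m5}$ the map $\Gamma$ has distortion at most $D$, at a common scale, on $p$ given affine subspaces of dimension $k$. We give a short self-contained proof, with the same constants $5$ and $\frac15$, which uses neither chaining nor nets. The main observation is that the minimum of $\|\Gamma x\|_1$ on the sphere of a $k$-dimensional subspace is attained at one of $\binom{m}{k-1}$ vectors, each of which is independent of all but $k-1$ of the rows.
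\end{abstract}

\section{Introduction}

A random linear map into a space of low dimension nearly preserves the distances in a small subset of Hilbert space. This was shown for finite sets by Johnson and Lindenstrauss \cite{jl}, for general sets and Gaussian matrices by Gordon \cite{gordon}, and for $\psi_2$ matrices by Mendelson, Pajor and Tomczak-Jaegermann \cite{mpt}.

When a large distortion $D$ is allowed, the dimension can be reduced further. Dmitriyuk and Gordon found the right order of the dimension for a family of subspaces, first for Gaussian matrices \cite{dg09} and then for a much wider class \cite{dg13}. The main result of the latter paper is the following (Theorem 3.4 there; the terms are explained in Definition \ref{def}).

\begin{theorem}\label{dg}
For all $\alpha,\beta>0$ there is $c(\alpha,\beta)$ with the following property. Let the rows of the $m\times n$ matrix $\Gamma$ be i.i.d., centered and isotropic, with $\psi_2$ constant $\beta$ and concentration constant $\alpha$. Let $1\leq k\leq n$ and let $W_1,\ldots,W_p\subset\mathbb{R}^n$ be affine subspaces of dimension at most $k$. If $D\geq c(\alpha,\beta)$ and $m\geq5\big(k+\frac{\ln p}{\ln D}\big)$, then for some number $L>0$ the event
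\begin{equation}\label{goal}
  \frac LD\|x-y\|_2\leq\|\Gamma x-\Gamma y\|_2\leq L\|x-y\|_2
  \quad\mbox{for all } l\leq p \mbox{ and } x,y\in W_l
\end{equation}
has probability at least $1-2D^{-\frac m5}$.
\end{theorem}

The proof in \cite{dg13} combines the majorizing measure theorem \cite{talagrand}, an empirical process inequality from \cite{mpt}, a Gaussian width estimate from \cite{dg09} and a net. The simplest route we know of with existing methods is the standard argument for tall random matrices, as in \cite{lprt,rv}. There one bounds the size of a net, controls the norm of $\Gamma$ on $W_l$ by approximation from a net, and then obtains the lower bound by a second approximation, at mesh about $\frac1D$, on the event that the norm is under control.

Our proof has no net and no approximation step, and its two halves do not depend on each other. The upper bound is one application of Jensen's inequality. For the lower bound we replace $\|\Gamma x\|_2$ by $\|\Gamma x\|_1$. This function is piecewise linear, so its minimum on the sphere of a $k$-dimensional subspace is attained \emph{exactly} at a vector orthogonal to $k-1$ rows. There are at most $2^m$ choices of these rows, whatever the value of $D$, and for each choice the vector is independent of the remaining rows.

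The entire proof consists of Lemmas \ref{mean} and \ref{vertex}, Proposition \ref{one} and the union bound in Theorem \ref{main}. It does not require the rows to be centered, isotropic or identically distributed, and the lower bound requires no moments at all. The material after Theorem \ref{main} concerns the constants and the range $2\leq D<c(\alpha,\beta)$, and is not needed for Theorem \ref{dg}.

The ingredients have earlier sources. Lemma \ref{mean} is a bare form of the averaging over small balls used by Zhivotovskiy \cite[Section 2.1]{zh}, which belongs to the PAC-Bayesian method of Catoni and of Oliveira \cite{oliveira}. Lemma \ref{vertex} is a known fact about fitting hyperplanes in the $\ell_1$ sense; see Sp\"ath and Watson \cite{sw} and Tsakiris and Vidal \cite{tv}. A union bound over the subsamples that may determine a solution is the sample compression argument of Littlestone and Warmuth, see \cite{fw}. Conditioning on a normal vector, and multiplying small ball estimates through the Laplace transform, are familiar from the theory of square random matrices \cite{rv}. The closest result we know to part 2 of Proposition \ref{one} is the lower tail bound of Mourtada \cite{mourtada}, proved by the PAC-Bayesian method for rows with finite covariance. What we have not found in the literature is the use of Lemma \ref{vertex} in place of a net to bound the smallest singular value.

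\section{Preliminaries}

Let $W\subset\mathbb{R}^n$ be a linear subspace of dimension $k\geq1$. We write $B_W$ and $S_W$ for its Euclidean unit ball and unit sphere, and $U$ for a random point uniformly distributed in $B_W$. The first lemma will control the maximum on $S_W$, and the second the minimum.

\begin{lemma}\label{mean}
If $f:W\longrightarrow[0,\infty)$ is convex and $v\in S_W$, then $f(\frac v2)\leq2^k\,\mathbb{E}f(U)$.
\end{lemma}
\proof The point $\frac{v+U}{2}$ has mean $\frac v2$ and is uniform in a ball of radius $\frac12$ inside $B_W$, so its density is at most $2^k$ times that of $U$. By Jensen's inequality, $f(\frac v2)\leq\mathbb{E}f(\frac{v+U}{2})\leq2^k\,\mathbb{E}f(U)$.
\qed

\begin{lemma}\label{vertex}
Let $A$ be an $m\times n$ matrix with $m\geq k$, and let $v$ minimize $\|Ax\|_1$ over $x\in S_W$. Then $v$ is orthogonal to at least $k-1$ rows of $A$.
\end{lemma}
\proof Suppose that at most $k-2$ rows are orthogonal to $v$. Then $\mu=\|Av\|_1>0$, and there is a nonzero $h\in W$ orthogonal both to these rows and to $v$. If $h$ is short enough, each coordinate of $A(v\pm h)$ has the same sign ($+$, $-$ or $0$) as that of $Av$. Hence
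\[
  2\mu=\|A(v+h)\|_1+\|A(v-h)\|_1\geq\mu\big(\|v+h\|_2+\|v-h\|_2\big)>2\mu,
\]
a contradiction.
\qed

\section{Large distortion embeddings using convexity}

\begin{definition}\label{def}
A random vector $X$ in $\mathbb{R}^n$ is isotropic if $\mathbb{E}\langle X,x\rangle^2=1$ for every $x\in S^{n-1}$.

It has $\psi_2$ constant $\beta$ if $\mathbb{E}\exp\big(\langle X,x\rangle^2/\beta^2\big)\leq2$ for every $x\in S^{n-1}$.

It has concentration constant $\alpha$ if $\Pr(|\langle X,x\rangle-u|<\varepsilon)\leq\alpha\varepsilon$ for every $x\in S^{n-1}$, $u\in\mathbb{R}$ and $\varepsilon>0$.
\end{definition}

These are the conditions of \cite{dg13}. They are verified there for Gaussian vectors, for the uniform distribution on $\sqrt n\,S^{n-1}$, and for vectors with i.i.d.\ normalized $\psi_2$ entries of bounded density.

From now on we assume only that the rows $\Gamma_1,\ldots,\Gamma_m$ of $\Gamma$ are independent and that, for every $i$,
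\begin{align}
  \mathbb{E}\exp\big(\langle\Gamma_i,x\rangle^2/\beta^2\big)&\leq2
  &&\mbox{if }\|x\|_2\leq1,\label{psi}\\
  \Pr\big(|\langle\Gamma_i,x\rangle|<\varepsilon\big)&\leq\alpha\varepsilon
  &&\mbox{if }\|x\|_2=1\mbox{ and }\varepsilon>0.\label{small}
\end{align}
We first treat a single subspace.

\begin{proposition}\label{one}
Let $W\subset\mathbb{R}^n$ be a linear subspace of dimension $k$, where $1\leq k\leq m$, and let $t>0$. Then
\begin{align*}
  &1.\quad\Pr\Big(\max_{x\in S_W}\|\Gamma x\|_2>t\sqrt m\Big)
  \leq2^{m+k}\exp\Big(-\frac{t^2m}{4\beta^2}\Big),\\
  &2.\quad\Pr\Big(\min_{x\in S_W}\|\Gamma x\|_2<t\sqrt m\Big)
  \leq\binom{m}{k-1}e^m(\alpha t)^{m-k+1}.
\end{align*}
\end{proposition}
\proof 1. The random function $f(x)=\exp(\|\Gamma x\|_2^2/\beta^2)$ is convex. By \eqref{psi} and independence, $\mathbb{E}f(x)\leq2^m$ for each $x\in B_W$. Lemma \ref{mean} and Fubini's theorem give
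\[
  \mathbb{E}\max_{v\in S_W}\exp\frac{\|\Gamma v\|_2^2}{4\beta^2}
  \leq2^k\,\mathbb{E}_U\mathbb{E}_\Gamma f(U)\leq2^{m+k},
\]
and the claim follows from Markov's inequality.

2. Fix a set $I\subset\{1,\ldots,m\}$ of size $k-1$, and impose on $x\in W$ the equations $\langle\Gamma_i,x\rangle=0$, $i\in I$, one at a time. By \eqref{small} and independence, each equation almost surely lowers the dimension by one, so the solutions form a line. Let $v_I$ be the unit vector on this line whose first nonzero coordinate is positive. It depends only on the rows indexed by $I$.

For a fixed unit vector $x$, \eqref{small} gives
\[
  \mathbb{E}\,e^{-|\langle\Gamma_i,x\rangle|/t}
  =\int_0^\infty e^{-s}\Pr\big(|\langle\Gamma_i,x\rangle|<ts\big)\,ds\leq\alpha t.
\]
Condition on the rows in $I$ and apply this, with $x=v_I$, to each of the other $m-k+1$ rows. We get
\[
  \Pr\big(\|\Gamma v_I\|_1<tm\big)\leq e^m\,\mathbb{E}\,e^{-\|\Gamma v_I\|_1/t}
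  \leq e^m(\alpha t)^{m-k+1}.
\]
If some $x\in S_W$ satisfies $\|\Gamma x\|_2<t\sqrt m$, then $\|\Gamma x\|_1<tm$. By Lemma \ref{vertex}, almost surely the minimum of $\|\Gamma x\|_1$ on $S_W$ equals $\min_I\|\Gamma v_I\|_1$. It remains to sum over the $\binom{m}{k-1}$ sets $I$.
\qed

The next statement contains Theorem \ref{dg}.

\begin{theorem}\label{main}
There is $c(\alpha,\beta)$ with the following property. Let $\Gamma$ have independent rows satisfying \eqref{psi} and \eqref{small}, let $1\leq k\leq n$, and let $W_1,\ldots,W_p\subset\mathbb{R}^n$ be affine subspaces of dimension at most $k$. If $D\geq c(\alpha,\beta)$ and $m\geq5\big(k+\frac{\ln p}{\ln D}\big)$, then \eqref{goal} holds for $L=2\beta\sqrt{m\ln D}$ with probability at least $1-2D^{-\frac m5}$.
\end{theorem}
\proof Put $K=2\alpha\beta\sqrt{\ln D}$, and take $c(\alpha,\beta)\geq2$ so large that
\begin{equation}\label{K}
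  K\geq1\quad\mbox{and}\quad2eK\leq D^{\frac35}
\end{equation}
for all $D\geq c(\alpha,\beta)$. After translating and enlarging the $W_l$, we may take them to be linear and of dimension exactly $k$.

Apply Proposition \ref{one} to $W_l$, with $t=\frac{L}{\sqrt m}$ in part 1 and $t=\frac{L}{D\sqrt m}$ in part 2. The upper and the lower inequality in \eqref{goal} fail on $W_l$ with probability at most
\[
  4^mD^{-m}\qquad\mbox{and}\qquad(2e)^m\Big(\frac KD\Big)^{m-k+1}
\]
respectively. Since $K\geq1$, both numbers are at most $D^k(2eK/D)^m$. Therefore
\begin{equation}\label{total}
  \Pr\big(\mbox{\eqref{goal} fails}\big)\leq2pD^k\Big(\frac{2eK}{D}\Big)^m.
\end{equation}
The assumption on $m$ says that $pD^k\leq D^{\frac m5}$. By \eqref{K}, the right-hand side of \eqref{total} is thus at most $2D^{\frac m5}D^{-\frac{2m}5}=2D^{-\frac m5}$.
\qed

\begin{remark}
For a unit vector $x$, \eqref{psi} gives $\mathbb{E}\langle\Gamma_i,x\rangle^2\leq\beta^2$, so $\frac34\leq\Pr(|\langle\Gamma_i,x\rangle|<2\beta)\leq2\alpha\beta$. Hence $K\geq1$ as soon as $D\geq6$, and \eqref{K} allows us to take
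\[
  c(\alpha,\beta)=C_0(\alpha\beta)^{\frac53}\big(\ln(2+\alpha\beta)\big)^{\frac56}
\]
with an absolute constant $C_0$. The estimate in \cite{dg13} is $\alpha^5\beta^{10}$, up to a logarithmic factor.
\end{remark}

\begin{remark}
By \eqref{total}, the factor $5$ in the assumption on $m$ may be replaced by any $a>1$, and the exponent $\frac15$ by any $0<b<1-\frac1a$, provided that $D\geq c(\alpha,\beta,a,b)$.
\end{remark}

\begin{remark}
The exponent $m-k+1$ in part 2 of Proposition \ref{one} is optimal. Let $\Gamma$ be standard Gaussian and let $w_1,\ldots,w_k$ be an orthonormal basis of $W$. The minimum of $\|\Gamma x\|_2$ on $S_W$ is at most the distance from $\Gamma w_1$ to the span of $\Gamma w_2,\ldots,\Gamma w_k$. This distance is distributed as the length of a standard Gaussian vector in $\mathbb{R}^{m-k+1}$.
\end{remark}

For isotropic rows, the bounded range of $D$ left out of Theorem \ref{main} is covered by the usual small distortion estimate. This gives the following statement, which we prove in the appendix.

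\begin{theorem}\label{all}
There is $C=C(\alpha,\beta)$ with the following property. Let $\Gamma$ and $W_1,\ldots,W_p$ be as in Theorem \ref{main}, and suppose that the rows are also isotropic. If $D\geq2$ and $m\geq C\big(k+\frac{\ln p}{\ln D}\big)$, then for some $L>0$ the event \eqref{goal} has probability at least $1-2D^{-\frac mC}$.
\end{theorem}

\begin{remark}
Theorem 3.8 of \cite{dg13} states this variant, without a detailed proof, with probability $1-2D^{-\frac m5}$. That exponent cannot be kept at $D=2$. Take $n=k=p=1$, $W_1=\mathbb{R}$ and $\Gamma$ standard Gaussian. Then \eqref{goal} says that $\chi_m^2/m\in[r,4r]$, where $r=L^2/(4m)$. Any such interval misses $(0,0.46)$ or $(1.84,\infty)$. The rate function $\frac12(s-1-\ln s)$ of $\chi_m^2/m$ is less than $0.12$ at both $s=0.46$ and $s=1.84$. By Cram\'er's theorem, for large $m$ and every $L$ the failure probability exceeds $e^{-0.12m}$, whereas $\frac{\ln2}{5}>0.13$.
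\end{remark}

\section{Appendix}

\noindent\textbf{Proof of Theorem \ref{all}:}
Isotropy and \eqref{psi} give $\beta\geq1$. Put $D_0=\max\{c(\alpha,\beta),4\}$ and $C=512\beta^4\ln D_0\geq5$. For $D\geq D_0$ the claim follows from Theorem \ref{main}, so let $2\leq D\leq D_0$. As before, we take the $W_l$ to be linear and of dimension $k$. We follow the proof of Proposition 2 in \cite{zh}, with Lemma \ref{mean} in place of the entropy inequality.

Let $W$ be one of the subspaces and put $q(x,y)=\langle\Gamma x,\Gamma y\rangle-m\langle x,y\rangle$. For $x,y\in B_W$, the variables $Z_i=\langle\Gamma_i,x\rangle\langle\Gamma_i,y\rangle/\beta^2$ have mean $\langle x,y\rangle/\beta^2$. They satisfy $\mathbb{E}e^{|Z_i|}\leq2$, by \eqref{psi}, the inequality $|ab|\leq\frac12(a^2+b^2)$ and the Cauchy--Schwarz inequality. For $0\leq t\leq1$ the power series gives $e^{tz}\leq1+tz+t^2(e^{|z|}-1)$. Hence $\mathbb{E}e^{tZ_i}\leq\exp(t\,\mathbb{E}Z_i+t^2)$, and by independence
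\[
  \mathbb{E}\exp\frac{t\,q(x,y)}{\beta^2}\leq e^{t^2m}.
\]
Let $M=\max_{u,v\in S_W}q(u,v)$. The function $\exp(t\,q(x,y)/\beta^2)$ is convex in each variable, so two applications of Lemma \ref{mean} give $\mathbb{E}\exp\frac{tM}{4\beta^2}\leq4^ke^{t^2m}$. With $t=\frac1{16\beta^2}$, Markov's inequality yields
\[
  \Pr\Big(M>\frac m2\Big)\leq4^k\exp\Big(-\frac{m}{256\beta^4}\Big).
\]
If $M\leq\frac m2$, then taking $v=\pm u$ shows that $\frac m2\leq\|\Gamma u\|_2^2\leq\frac{3m}2$ for all $u\in S_W$. Since $D\geq2$, this gives \eqref{goal} on $W$ with $L=\sqrt{3m/2}$. Finally,
\[
  \ln(4^kp)\leq\Big(k+\frac{\ln p}{\ln D}\Big)\ln D_0\leq\frac{m}{512\beta^4}.
\]
So the probability of failure on some $W_l$ is at most $\exp\big(-\frac m{512\beta^4}\big)=D_0^{-\frac mC}\leq D^{-\frac mC}$.
\qed

\end{document}
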